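# Sharp Thresholds for Transfer Stabilization under Gaussian Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a target system with $n$ states can be stabilized from a source model and limited target data, if the mismatch between the two systems is a constant Gaussian matrix. We assume dimension-independent bounds on the nominal model, its stabilizability margin, the posterior covariance and its inverse, and the ratio of inputs to states. The answer is then decided by the value of a convex program. If this value is below one by a fixed margin, an explicit controller succeeds except with probability exponentially small in $n$. If it is above one by a fixed margin, every linear time-invariant controller has an exponentially small probability of success. This remains true after $cn$ further noise-free, adaptively chosen samples, for some $c>0$. When the input matrix is known, the mismatch enters through it, and the number of inputs is proportional to $n$, we determine the required number of samples up to $o(n)$.

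**Index terms:** data-driven control, transfer stabilization, sample complexity, random matrices.

## I. Introduction

Direct data-driven control usually seeks one controller for all the systems that could have produced the data. For energy-bounded noise, the matrix S-lemma [2] and Petersen's lemma [3] decide whether such a controller exists with a common quadratic Lyapunov function. The shortest experiments that support this kind of design are studied in [4].

When experiments are expensive, one would like to replace most of them by knowledge of a related system. Li, De Persis, Tesi and Monshizadeh [1] formulated this as *transfer stabilization*. They assume that the target is $\epsilon$-close to a source, and give a sufficient linear matrix inequality for stabilizing every $\epsilon$-close system consistent with a few target samples. Related ideas for identification appear in [5], [6]. Failure of such a certificate does not show that the data are inadequate. It may be caused by the quadratic Lyapunov function, or by a few exceptional systems in the ball. We ask how much target data is needed when the mismatch is typical.

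The probability of stability is a classical design objective, usually handled by sampling or convex bounds [7], [8]. Exact thresholds are known when the parameters are redrawn at every step [9], but the mismatch between a plant and its model does not change from step to step. For a constant random perturbation of a *given* large matrix, a line of work starting with May [10] locates the spectrum through a normalized Frobenius norm of the resolvent [11]–[13]. We take that criterion from this literature. It does not by itself limit what a designer can do. The controller may have arbitrary gain, may destabilize the nominal model, and may depend on adaptively chosen samples. It may also be dynamic, which can enlarge the set of systems that it stabilizes [14].

*Contribution.* For Gaussian mismatch, and under the uniform bounds stated below, we prove the following.

1. A convex program built from the source and the data has a sharp threshold at the value one (Theorem 1). The result concerns Schur stability itself, and its converse covers all linear time-invariant (LTI) controllers.
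2. Away from a critical mismatch level, a transfer needs either no target data or a number of samples proportional to $n$ (Corollary 1).
3. For matched mismatch with proportionally many inputs, the success probability jumps from nearly zero to nearly one at a sample size given by a Gramian formula (Theorem 2). Adaptive experiments and dynamic controllers do not move this threshold.

The main new tool is Lemma 2. It turns a linear-quadratic inequality for the open-loop system into a bound on the success probability of every controller.

*Outline.* Section II formulates the problem, Section III contains the results, and Section IV works out examples. Section V concludes. The two probabilistic lemmas are proved in the Appendix.

## II. Problem setup

### A. Notation and preliminaries

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The mean of $f$ over the unit circle is $\oint f$. For a signal $e=(e_t)_{t\ge0}$ we put $\|e\|^2=\sum_t|e_t|^2$ and $\hat e(z)=\sum_te_tz^{-t}$. A real $r\times p$ matrix $G$ is *normalized Gaussian* if its entries are independent $\mathcal N(0,1/r)$ variables.

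We work with systems of the form
$$x_{t+1}=\bar Zw_t+Ed_t,\qquad e_t=Cw_t,\qquad w_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d_t\in\mathbb R^r$, $e_t\in\mathbb R^p$ and $\bar Z=[\bar A\ \bar B]$. Setting $d_t=Ge_t$ gives the system with matrices $\bar Z+EGC$.

A *controller* is any finite-dimensional LTI system from $x$ to $u$, including a static gain. Its interconnection with (1) has the form $\chi_{t+1}=F\chi_t+E_Fd_t$, $e_t=C_F\chi_t$, with transfer function $T(z)=C_F(zI-F)^{-1}E_F$. The controller *stabilizes* $\bar Z+EGC$ if $F+E_FGC_F$ is Schur. We have
$$\det(zI-F-E_FGC_F)=\det(zI-F)\det(I-GT(z)).\tag{2}$$

### B. Transfer stabilization problem

Let $Z_S=[A_S\ B_S]$ be the known source and $Z_T=[A_T\ B_T]$ the unknown target, with $m\ge1$.

**Assumption 1.** The mismatch $Z_T-Z_S$ is a known number $\sigma>0$ times a normalized Gaussian matrix.

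For large $n$, the target is then $\epsilon$-close to the source in the sense of [1], with $\epsilon\approx\sigma(1+\sqrt{1+m/n})$.

The available target data, possibly empty, satisfy $X_1=Z_TW+D$, where $D$ has independent $\mathcal N(0,\nu^2)$ entries and $\nu>0$. Each column of $W$ is a state-input pair and may depend on earlier data, as it does along a trajectory. By Bayes' formula, conditionally on the data,
$$Z_T=\bar Z+G\Sigma^{1/2},\tag{3}$$
where $G$ is normalized Gaussian and
$$\Sigma=\Big(\frac{I}{\sigma^2}+\frac{WW^\top}{n\nu^2}\Big)^{-1},\qquad \bar Z=Z_S+\frac{(X_1-Z_SW)W^\top\Sigma}{n\nu^2}.$$

The next assumption can be checked from the data. The constants in Theorem 1 depend on the system and the data only through $\kappa\geq1$.

**Assumption 2.** We have $m\le\kappa n$, $\|\bar Z\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. There is $K_0$ with $\|K_0\|\le\kappa$ such that $\bar A+\bar BK_0$ is Schur and $\|(zI-\bar A-\bar BK_0)^{-1}\|\le\kappa$ for $|z|=1$.

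We also allow further experiments. An *$N$-sample design* chooses at most $N$ vectors $w\in\mathbb R^{n+m}$, observes each $Z_Tw$ without noise, and returns a controller. Its choices may be randomized and may depend on all earlier observations. Such a design can simulate $N$ transitions of a trajectory with independent noise, so our lower bounds also cover those experiments.

**Problem 1.** Decide whether the available data allow the target to be stabilized with high probability. If they do, construct a controller. If they do not, find how many further samples are needed.

## III. Main results

We first treat mismatch in both system matrices and then matched mismatch. Both cases rest on two lemmas about (1), in which $G$ is normalized Gaussian and the controller is fixed.

**Lemma 1.** Let $L\ge1$ and $\eta\in(0,1)$. Suppose that $F$ is Schur, that its size and $p$ are at most $Lr$, and that
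$$\|T(z)\|\le L,\qquad \|T(z)\|_F^2\le(1-\eta)r\qquad(|z|=1).$$
Then the controller stabilizes $\bar Z+EGC$ with probability at least $1-c^{-1}e^{-cr}$, where $c>0$ depends only on $L$ and $\eta$.

**Lemma 2.** Let $\mu\ge0$ be continuous on the unit circle, with $\mu(z)=\mu(1/z)$, and let $\Lambda\succ0$. Suppose that every square-summable trajectory $(d,w,e)$ of (1) with $w_0=0$ satisfies
$$\|d\|^2+\oint\mu|\hat e|^2\ \ge\ d_0^\top\Lambda d_0.\tag{4}$$
Then every controller stabilizes $\bar Z+EGC$ with probability at most
$$c_0(p+r)^4\exp\Big(-\tfrac1{32}\Big[\log\det\Lambda-r\oint\mu\Big]\Big),$$
where $c_0$ is an absolute constant.

We also use a standard property of Gaussian matrices; see [15] for its use in query lower bounds. Suppose that a design observes $Gy_1,\dots,Gy_N$, and let $\Pi$ be the orthogonal projector onto the span of the $y_i$. Conditionally on its choices and observations, $G\Pi$ is known and
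$$G\ \text{ has the law of }\ G\Pi+G'(I-\Pi),\tag{5}$$
with $G'$ normalized Gaussian. This follows by induction. Given the past, the next vector is fixed, and the restrictions of a normalized Gaussian matrix to orthogonal subspaces are independent.

### A. Mismatch in both system matrices

Define
$$\gamma:=\inf_\Phi\ \max_{|z|=1}\ \frac1n\big\|\Sigma^{1/2}\Phi(z)\big\|_F^2\quad\text{subject to}\quad[\,zI-\bar A\ \ \ {-\bar B}\,]\,\Phi(z)=I,\tag{6}$$
where $\Phi$ is real rational, stable and strictly proper. The constraint is the system level parametrization [16] of the closed-loop maps from $d$ to $w$. The program is convex.

We use controllers of the form
$$u_t=K_0x_t+\sum_{i=1}^HQ_i\,(x_{t-i+1}-\bar Zw_{t-i}).\tag{7}$$
The bracket equals $d_{t-i}$. In a free motion of the nominal closed loop, the sum therefore vanishes after $H$ steps, so $F$ is Schur. With $Q(z)=\sum_iQ_iz^{-i}$, the map from $d$ to $w$ is
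$$\Phi_Q=\Phi^0(I+\bar BQ)+\begin{bmatrix}0\\Q\end{bmatrix},\qquad\Phi^0=\begin{bmatrix}I\\K_0\end{bmatrix}(zI-\bar A-\bar BK_0)^{-1}.$$
It is the unique solution of the constraint in (6) with $[-K_0\ I]\Phi=Q$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. There are $c>0$, $L$ and $H$, depending only on $\kappa$ and $\eta$, such that the following hold conditionally on the data.

(i) Suppose that $\gamma\le1-\eta$. Let $Q_1,\dots,Q_H$ minimize $\max_{|z|=1}\|\Sigma^{1/2}\Phi_Q(z)\|_F$ subject to $\|Q_i\|\le L$. Then (7) stabilizes the target with probability at least $1-c^{-1}e^{-cn}$.

(ii) Suppose that $\gamma\ge1+\eta$. Then every $N$-sample design with $N\le cn$ stabilizes the target with probability at most $c^{-1}e^{-cn}$.

To prove the theorem we need a finite-horizon dual of (6). Put
$$\delta=\eta/10,\qquad L_0=2\kappa^{5/2},\qquad L_1^2=2\kappa L_0^2/\delta,\qquad H=\lceil(\kappa L_0L_1/\delta)^2\rceil.$$
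Note that $\|\Sigma^{1/2}\Phi^0\|\le L_0$ on the unit circle.

Let $\alpha_t=1-(t-1)/H$. For a probability measure $\rho$ on the unit circle that is invariant under conjugation, define
$$q_\rho(e)=\int\Big|\sum_{t=1}^H\alpha_te_tz^{-t}\Big|^2d\rho(z)+\delta\sum_{t=1}^H|e_t|^2.$$
The associated bilinear form is $q_\rho(e,e')=\sum_{i,j=1}^H\Omega_{ij}e_i^\top e'_j$ for a real matrix $\Omega$ with $\delta I\preceq\Omega\preceq(H+1)I$.

Let $k_H$ be the Fejér kernel, which is nonnegative and has Fourier coefficients $(1-|j|/H)_+$. If $e$ is square-summable and $e_0=0$, then $z\sum_{t=1}^H\alpha_te_tz^{-t}$ is the convolution of $z\hat e(z)$ with $k_H$. Convexity gives
$$q_\rho(e)\le\oint\mu_\rho|\hat e|^2,\qquad\mu_\rho:=k_H*\rho+\delta,\qquad\oint\mu_\rho=1+\delta.\tag{8}$$

Finally, define $P_\rho\succ0$ and $g$ by
$$a^\top P_\rho a=\min\big\{q_\rho(\Sigma^{1/2}w):x_1=a,\ x_{t+1}=\bar Zw_t\big\},\qquad g=\max_\rho\frac{\operatorname{tr}P_\rho}{n}.\tag{9}$$
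The minimizer $(w_1,\dots,w_H)$ is unique and linear in $a$. The maximum is attained by upper semicontinuity and weak compactness.

**Lemma 3.** We have $\|P_\rho\|\le2L_0^2$ and $g\le(1+\delta)\gamma$. Moreover, there are $Q_1,\dots,Q_H$ with $\|Q_i\|\le2\kappa L_1$ such that
$$\|\Sigma^{1/2}\Phi_Q(z)\|_F\le(\sqrt g+\delta)\sqrt n\qquad(|z|=1).$$
In particular, $\sqrt\gamma\le\sqrt g+\delta$.

*Proof of Lemma 3.* If $\Phi$ is feasible in (6), the coefficients of $\Phi a$ are feasible in (9). Applying (8) to $\Phi^0a$ gives $\|P_\rho\|\le2L_0^2$. Applying it to the columns of an arbitrary feasible $\Phi$ gives $g\le(1+\delta)\gamma$.

Let $\mathcal R$ be the compact convex set of matrix sequences $(\Phi_1,\dots,\Phi_H)$ whose upper blocks satisfy $\Phi^x_1=I$ and $\Phi^x_{t+1}=\bar Z\Phi_t$, and for which $\sum_t\Phi_t^\top\Phi_t\preceq L_1^2I$. Since $q_\rho(\Sigma^{1/2}w)\ge(\delta/\kappa)\sum_{t=1}^H|w_t|^2$, the linear map that solves (9) belongs to $\mathcal R$. Hence
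$$\operatorname{tr}P_\rho=\min_{\mathcal R}q_\rho(\Sigma^{1/2}\Phi),$$
where $q_\rho$ is summed over columns. The objective is affine in $\rho$ and convex in $\Phi$. By the minimax theorem, a single element of $\mathcal R$ has cost at most $gn$ for every $\rho$.

For this element put $\tilde\Phi(z)=\sum_t\alpha_t\Phi_tz^{-t}$. Taking $\rho$ supported on a conjugate pair shows that $\|\Sigma^{1/2}\tilde\Phi(z)\|_F^2\le gn$ on the circle. The recursion gives
$$[\,zI-\bar A\ \ \ {-\bar B}\,]\tilde\Phi=I-R,\qquad R(z)=\frac1H\bar Z\sum_{t=1}^H\Phi_tz^{-t},\qquad\|R(z)\|\le\frac{\kappa L_1}{\sqrt H}\le\frac\delta{L_0}.$$
Thus $\tilde\Phi+\Phi^0R$ is feasible in (6) and satisfies the claimed bound. Since $[-K_0\ I]\Phi^0=0$, it equals $\Phi_Q$ for $Q_t=\alpha_t[-K_0\ I]\Phi_t$, and $\|Q_t\|\le2\kappa L_1$. $\square$

*Proof of Theorem 1.* (i) Take $L=2\kappa L_1$. By Lemma 3, the minimizer gives $T=\Sigma^{1/2}\Phi_Q$ with
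$$n^{-1/2}\|T(z)\|_F\le\sqrt{(1+\delta)(1-\eta)}+\delta\le1-\eta/3.$$
Both $\|T(z)\|$ and the closed-loop order divided by $n$ are bounded in terms of $\kappa$ and $\eta$. Lemma 1, applied to (3) with $E=I$ and $C=\Sigma^{1/2}$, proves the claim.

(ii) Lemma 3 gives $\sqrt g\ge\sqrt{1+\eta}-\delta\geq1+3\delta$, so $g\ge1+6\delta$. Fix a maximizing $\rho$ and write $q=q_\rho$ and $P=P_\rho$.

Condition on the $N$ samples. A sample $w$ reveals $G\Sigma^{1/2}w$. By (5), the target is now described by (1) with nominal matrix $\bar Z+M\Sigma^{1/2}$, with $E=I$, and with $C=(I-\Pi)\Sigma^{1/2}$. Here $M=G\Pi$ is known and has rank at most $N$. We verify (4) for this system.

Take a square-summable trajectory with $w_0=0$, and let $y=\Sigma^{1/2}w$. Then
$$e=(I-\Pi)y,\qquad x_1=d_0,\qquad x_{t+1}=\bar Zw_t+d'_t,\qquad d'_t=d_t+My_t.$$
Write $w=w'+w''$, where $w''$ is the response of $\Phi^0$ to $(0,d'_1,d'_2,\dots)$. Then $w'$ is feasible in (9) with initial state $d_0$.

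For $a\in\mathbb R^n$, let $y^a$ be $\Sigma^{1/2}$ times the minimizer in (9). Optimality gives $q(y^a,\Sigma^{1/2}w')=a^\top Pd_0$. The quantity $q(y^a,\Sigma^{1/2}w'')$ is bilinear in $a$ and $(d'_1,\dots,d'_{H-1})$. By Cauchy–Schwarz, its square is at most $L_2\,a^\top Pa\sum_{t=1}^{H-1}|d'_t|^2$, where $L_2=(H+1)L_0^2$. Therefore
$$q(y^a,y)=a^\top Pd_0+\sum_{t=1}^{H-1}\zeta_t(a)^\top d'_t,\qquad\sum_t|\zeta_t(a)|^2\le L_2\,a^\top Pa,\tag{10}$$
for linear maps $\zeta_t$ that do not depend on the trajectory.

Let $\mathcal A$ be the subspace of vectors $a$ with $\Pi y^a_t=0$ and $M^\top\zeta_t(a)=0$ for all $t$. Its codimension is at most $2NH$. For $a\in\mathcal A$, we may replace $y$ by $e$ and $d'$ by $d$ in (10). For every $s>0$, Cauchy–Schwarz then yields
$$(a^\top Pd_0)^2\le a^\top Pa\,\Big(\frac1s+L_2\Big)\Big(s\,q(e)+\sum_{t\ge1}|d_t|^2\Big).$$
Divide by $a^\top Pa$, maximize over nonzero $a\in\mathcal A$, and use (8). This proves (4) with
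$$\mu=s\mu_\rho,\qquad\Lambda=I+\frac{s}{1+sL_2}\tilde P,\qquad\tilde P=P^{1/2}\,\Pi_{\mathcal A}\,P^{1/2},$$
where $\Pi_{\mathcal A}$ is the orthogonal projector onto $P^{1/2}\mathcal A$.

If $N\le\delta n/(4HL_0^2)$, then
$$\operatorname{tr}\tilde P\ge gn-2NH\|P\|\ge(1+5\delta)n.$$
Choose $s=\delta/(L_2+2L_0^2)$. Using $\log(1+x)\ge x/(1+x)$ and $\|\tilde P\|\le2L_0^2$, we obtain
$$\log\det\Lambda-n\oint\mu\ \ge\ sn\Big(\frac{1+5\delta}{1+\delta}-1-\delta\Big)\ \ge\ 2s\delta n.$$
Lemma 2 bounds the conditional probability of success by $c^{-1}e^{-cn}$, whatever the samples were. Averaging over the samples completes the proof. $\square$

When no target data are available, $\gamma=\sigma^2/\sigma_\star^2$, where $\sigma_\star^{-2}$ is the value of (6) for $\bar Z=Z_S$ and $\Sigma=I$. Also, $n+m$ noise-free samples identify the target, which is almost surely controllable. This gives the following dichotomy.

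**Corollary 1.** Let Assumptions 1 and 2 hold with no initial data. Fix $\kappa$ and $\eta$, and let $n\to\infty$. The number of samples needed to stabilize the target with probability tending to one is zero if $\sigma^2\le(1-\eta)\sigma_\star^2$. It lies between $cn$ and $n+m$ if $\sigma^2\ge(1+\eta)\sigma_\star^2$.

**Remark 1.** The design in Theorem 1(i) minimizes the $\mathcal H_\infty$ norm of the vectorization of $\Sigma^{1/2}\Phi_Q$, which is affine in $Q$. By the bounded real lemma it is a semidefinite program.

**Remark 2.** The proof uses only (3) and Assumption 2, so it also covers a noisy source. Suppose that the source data have a regressor matrix $W_S$ of full row rank and Gaussian noise of variance $\nu_S^2$. With a flat prior on $Z_S$, one replaces $Z_S$ by its least-squares estimate and $\sigma^2I$ by $\sigma^2I+n\nu_S^2(W_SW_S^\top)^{-1}$.

### B. Matched mismatch

Corollary 1 gives the order of the sample size. We now find its value when the mismatch enters through the inputs. In this subsection there are no initial data, and the following replaces Assumptions 1 and 2.

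**Assumption 3.** We have $B_T=B_S$ and $A_T=A_S+\sigma B_SG$, where $G$ is an $m\times n$ normalized Gaussian matrix. The matrix $B_S$ has full column rank and $n\le\kappa m$. For some $K_0$, the matrix $A_S+B_SK_0$ is Schur and $\sigma\|(zI-A_S-B_SK_0)^{-1}B_S\|\le\kappa$ for $|z|=1$.

For a gain $K$ that stabilizes the source, let $\mathcal W_K$ be the controllability Gramian of $(A_S+B_SK,B_S)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Define
$$J(N)=\inf_K\sum_{i>N}\lambda_i(\mathcal W_K),\qquad N_\star=\min\{N\geq0:\sigma^2J(N)\le m\}.\tag{11}$$

**Theorem 2.** Let Assumption 3 hold and let $\eta\in(0,1)$. There is $c>0$, depending only on $\kappa$ and $\eta$, with the following properties.

(i) If $N\ge N_\star+\eta n$, some $N$-sample design stabilizes the target with probability at least $1-c^{-1}e^{-cn}$. It fixes its samples in advance and returns a static gain.

(ii) If $N\le N_\star-\eta n$, every $N$-sample design stabilizes the target with probability at most $c^{-1}e^{-cn}$.

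*Proof of Theorem 2.* Write $(A,B)$ for the source. For an orthogonal projector $\Pi$ and $\beta>0$, let $X_\beta$ and $K_\beta$ be the Riccati solution and optimal gain for the state weight $I-\Pi+\beta I$ and input weight $\beta I$. As $\beta\downarrow0$, the matrix $\beta I+B^\top X_\beta B$ decreases to a matrix $\Gamma_\Pi$ with
$$a^\top\Gamma_\Pi a=\inf\sum_{t\ge1}|(I-\Pi)x_t|^2.\tag{12}$$
The infimum is over square-summable trajectories of the source with $x_1=Ba$. Using $K_0$ shows that $\sigma^2\|\Gamma_\Pi\|\le\kappa^2$.

Every stabilizing $K$ satisfies $\operatorname{tr}((I-\Pi)\mathcal W_K)\ge\operatorname{tr}\Gamma_\Pi$, and the gains $K_\beta$ approach equality. Ky Fan's principle therefore gives
$$\inf_{\operatorname{rank}\Pi\le N}\operatorname{tr}\Gamma_\Pi=J(N).\tag{13}$$
Moreover, $J(N)/(n-N)$ is nonincreasing for $N<n$, since it is the infimum of the mean of the $n-N$ smallest eigenvalues.

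(i) If $N\ge n$, we learn $G$ and cancel the mismatch. Otherwise the monotonicity just noted gives $\sigma^2J(N)\le(1-\eta)m$. By (13), we can choose $\Pi$ of rank at most $N$ and $\beta>0$ so that $\sigma^2(\beta I+B^\top X_\beta B)$ has trace at most $(1-\eta/2)m$ and norm at most $2\kappa^2$.

Sample a basis of the range of $\Pi$ with zero input. This reveals $G\Pi$. The gain $K=K_\beta-\sigma G\Pi$ gives
$$A_T+B_TK=A+BK_\beta+\sigma BG(I-\Pi),\qquad T(z)=\sigma(I-\Pi)(zI-A-BK_\beta)^{-1}B.$$

For $u=K_\beta x+v$ and $x^+=Ax+Bu$, the Riccati equation gives the identity
$$x^*(I-\Pi+\beta I)x+\beta|u|^2+(x^+)^*X_\beta x^+-x^*X_\beta x=v^*(\beta I+B^\top X_\beta B)v.$$
Take $x=(zI-A-BK_\beta)^{-1}Bv$ with $|z|=1$, so that $x^+=zx$. It follows that $T(z)^*T(z)\preceq\sigma^2(\beta I+B^\top X_\beta B)$ at every frequency. Lemma 1 with $r=m$ proves the claim.

(ii) We may assume $n\ge2/\eta$. Since $\sigma^2J(N_\star-1)>m$, monotonicity gives
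$$\sigma^2J(N)\ge\frac{n-N}{n-N_\star+1}\,m\ge(1+\eta/2)m.$$
Condition on the samples. By (5), the target is described by (1) with
$$\bar Z=[A+\sigma BG\Pi\ \ \ B],\qquad E=B,\qquad C=\sigma[I-\Pi\ \ \ 0].$$
A square-summable trajectory with $w_0=0$ has $x_1=Bd_0$. It is also a trajectory of the source, with input $u+\sigma G\Pi x+d$. By (12), inequality (4) holds for constant $\mu=s$ and $\Lambda=I+s\sigma^2\Gamma_\Pi$. For $s=\eta/(4\kappa^2)$, relation (13) gives
$$\log\det\Lambda-sm\ge sm\Big(\frac{1+\eta/2}{1+\eta/4}-1\Big)\ge\frac{s\eta m}5.$$
Lemma 2 and averaging over the samples complete the proof. $\square$

**Remark 3.** Part (i) uses the freedom to choose the sampled states, whereas part (ii) also applies to a single trajectory. Unlike (6), problem (11) is not posed as a convex program, and we do not claim an efficient algorithm for it.

## IV. Case studies

### A. A population of first order systems

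Let $A_S=\operatorname{diag}(aI_m,0)$ and $B_S=[bI_m\ \ 0]^\top$, with $a>1$ and $b>0$. Under Assumption 1 the mismatch couples all coordinates. We claim that
$$\sigma_\star^{-2}=1+\frac mn\,\frac{a^2}{b^2}.$$
The deadbeat gain attains this value. Conversely, put $z_0=(a^2+b^2)/a>1$. The matrix $[z_0I-A_S\ \ {-B_S}]$ has orthogonal rows, so its right inverse $\Phi(z_0)$ satisfies
$$\|z_0\Phi(z_0)\|_F^2\ge\frac{mz_0^2}{(z_0-a)^2+b^2}+n-m=n+\frac{ma^2}{b^2}.$$
The maximum principle for $z\Phi(z)$ outside the unit disk proves the claim.

Take the values $a=1.021$ and $b=0.041$ from [1], with $m/n=0.01$. Then $\sigma_\star\approx0.373$, which corresponds to a mismatch of norm about $0.75$. For large $n$, a typical target below this level needs no data, and one above it needs a number of samples proportional to $n$. By comparison, the ball of radius $0.041$ around the source already contains an unstabilizable system.

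### B. Matched mismatch

If $B_S$ is invertible, then $\mathcal W_K\succeq B_SB_S^\top$, with equality for the deadbeat gain. In particular, $B_S=I$ and $\sigma>1$ give
$$N_\star=\lceil n(1-\sigma^{-2})\rceil$$
for every $A_S$.

With fewer inputs, the experiment and the gain have to be chosen together. Consider $x'_{t+1}=u_t$, $x''_{t+1}=x'_t$, so that $n=2m$. Without data the gain $K=0$ is optimal and $J(0)=2m$, so the critical value of $\sigma^2$ is $1/2$. Keeping this nominal gain and taking $m$ samples raises the value to $1$. The feedback $u=-\theta x'$ has Gramian eigenvalues $1/(1\mp\theta)$, each with multiplicity $m$. Letting $\theta\uparrow1$ gives $J(m)\le m/2$, so the same number of samples suffices for every fixed $\sigma^2<2$.

## V. Conclusion

For Gaussian mismatch in high dimension, and under uniform bounds, the convex program (6) separates the data sets that permit stabilization by an LTI controller from those that do not. Any $o(n)$ further samples leave this boundary in place. For matched mismatch with proportionally many inputs, (11) gives the required sample size up to $o(n)$. For unmatched mismatch above the threshold we have determined only its order. The exact constant, and the extension to non-Gaussian mismatch, remain open.

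## Appendix

To prove Lemma 1, we use the following result of Bandeira, Boedihardjo and van Handel.

**Theorem 3** ([17, Theorem 2.10]). Let $X=X_0+\sum_kg_kX_k$, with self-adjoint complex $d\times d$ matrices $X_k$ and independent real standard Gaussians $g_k$. Let $X_{\rm free}=X_0\otimes1+\sum_kX_k\otimes s_k$, where the $s_k$ form a free semicircular family. Put
$$\varsigma^2=\|\mathbb E(X-X_0)^2\|,\qquad v^2=\sup_{\|M\|_F=1}\mathbb E|\operatorname{tr}M(X-X_0)|^2.$$
For $t\geq0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $c_1(\sqrt{v\varsigma}\,(\log d)^{3/4}+vt)$ of the spectrum of $X_{\rm free}$. The constant $c_1$ is absolute.

In [17] the coefficient of $t$ is a parameter that is at most $v$.

*Proof of Lemma 1.* First fix a complex matrix $T$ with $\|T\|\le L$ and $\tau:=\|T\|_F^2/r\le1-\eta$. Apply Theorem 3 to
$$X=\begin{bmatrix}0&I-GT\\(I-GT)^*&0\end{bmatrix},$$
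for which $\varsigma\le L$ and $v^2\le2L^2/r$.

Realize the semicircular variables on the full Fock space as $\ell_{ij}+\ell_{ij}^*$, where $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. The free model of $G$ is $\mathsf U+\mathsf V$, with entries $\mathsf U_{ij}=\ell_{ij}/\sqrt r$ and $\mathsf V_{ij}=\ell_{ij}^*/\sqrt r$. For scalar matrices $M$ of the appropriate sizes,
$$\mathsf U^*M\mathsf U=\frac{\operatorname{tr}M}{r}I,\qquad\mathsf VM\mathsf V^*=\frac{\operatorname{tr}M}{r}I,\qquad\mathsf VM\mathsf U=\frac{M^\top}r.$$
Hence $\|(\mathsf UT)^k\|^2\le L^2\tau^{k-1}$ and $\|(\mathsf VT)^k\|^2=\tau^k$ for $k\ge1$. By the Neumann series, $I-\mathsf UT$ and $I-\mathsf VT$ have inverses of norms at most $3L/\eta$ and $2/\eta$. Furthermore,
$$I-(\mathsf U+\mathsf V)T=(I-\mathsf VT)(I-\mathsf UT)-T^\top T/r.$$
For large $r$, the left side therefore has an inverse of norm at most $12L/\eta^2$. Theorem 3, with $t$ a small multiple of $\sqrt r$, gives
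$$\mathbb P\big(\sigma_{\min}(I-GT)<\eta^2/(24L)\big)\le c^{-1}e^{-cr}.\tag{14}$$

Now let $z$ vary on the unit circle. The real and imaginary parts of each entry of $T(z)$ are rational in $z$, of degree at most $2Lr$. Each is constant or takes every value at most $2Lr$ times, so its total variation is at most $4L^2r$. For any fixed accuracy, the set $\{\theta T(z):0\le\theta\le1,\ |z|=1\}$ thus has a net of size polynomial in $r$.

We have $\|G\|\le2+\sqrt L$ except with probability $e^{-r/2}$. Applying (14) on a sufficiently fine net shows that, with the claimed probability, $I-\theta GT(z)$ is invertible for all such $\theta$ and $z$. By (2), no eigenvalue of $F+\theta E_FGC_F$ meets the unit circle as $\theta$ goes from $0$ to $1$. Since $F$ is Schur, so is $F+E_FGC_F$. $\square$

For Lemma 2 we need a determinant estimate that is uniform over all $T$. The function $\Psi$ below is suggested by the limiting determinant formula in [11].

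**Lemma 4.** Let $T$ be any complex $p\times r$ matrix and let $s\ge0$. Put
$$\Psi=\log\det(I+sT^*T)-sr,\qquad Y=\tfrac14\Psi-\log|\det(I-GT)|.$$
Then $\mathbb Ee^{Y/8}\le c_0(p+r)^4$ for an absolute constant $c_0$.

*Proof of Lemma 4.* Below, $c_2,c_3,c_4$ are absolute constants. The matrix $M=I-GT$ is almost surely invertible. For $R\ge1$, let $\mathcal G$ be the event $\|TM^{-1}\|_F\le R$.

The entry $(TM^{-1})_{ji}$ is minus the logarithmic derivative of $\det M$ with respect to $G_{ij}$. The determinant is affine in $G_{ij}$. So this entry is either zero or equal to $1/(\xi-G_{ij})$, with $\xi$ determined by the other entries of $G$. Its modulus exceeds $y$ with probability at most $\sqrt r/y$. A union bound gives
$$\mathbb P(\mathcal G^c)\le p^{3/2}r^2/R.\tag{15}$$

The function $\pi^{-r}|\det M|^2e^{-|Mv|^2}$ is a probability density on $\mathbb C^r$, under which $|Tv|^2$ has mean $\|TM^{-1}\|_F^2$. On $\mathcal G$, Markov's inequality gives
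$$|\det M|^{-2}\le2\int_{|Tv|^2\le2R^2}\pi^{-r}e^{-|v-GTv|^2}dv.$$

Identify $\mathbb C$ with $\mathbb R^2$. Let $\phi_S$ be the density on $\mathbb C^r$ with independent $\mathcal N(0,S)$ coordinates. By Gaussian convolution, the expectation of the integrand is $\phi_{S(v)}(v)$, where
$$S(v)=\tfrac12I_2+\tfrac1r[\operatorname{Re}Tv\ \ \operatorname{Im}Tv]^\top[\operatorname{Re}Tv\ \ \operatorname{Im}Tv].$$
On the domain of integration, $\operatorname{tr}S(v)=1+|Tv|^2/r\le3R^2$.

A grid in the three entries gives a set $\mathcal S$ of at most $c_2(rR^2)^3$ positive definite matrices such that each $S(v)$ satisfies $S(v)\preceq S\preceq(1+1/r)S(v)$ for some $S\in\mathcal S$. For this $S$ we have $\phi_{S(v)}\le3\phi_S$ and $|Tv|^2\le r\operatorname{tr}S$. Consequently,
$$\mathbb E\big[|\det M|^{-2}1_{\mathcal G}\big]\le6\sum_{S\in\mathcal S}\mathbb P_{v\sim\phi_S}\big(|Tv|^2\le r\operatorname{tr}S\big).\tag{16}$$

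Up to a constant phase, $v/\sqrt{\operatorname{tr}S}$ has the law of $\sqrt\theta\,g_1+i\sqrt{1-\theta}\,g_2$, for some $\theta\in[0,1]$ and independent real standard Gaussian vectors $g_1,g_2$. Let $\mathcal T$ be the real $2p\times2r$ matrix representing $T$. Chernoff's bound shows that the probability in (16) is at most
$$e^{sr/2}\det\big(I+s\mathcal T\operatorname{diag}(\theta I,(1-\theta)I)\mathcal T^\top\big)^{-1/2}.$$
The logarithm of this determinant is concave in $\theta$. At both endpoints it equals $\log\det(I+s\operatorname{Re}(T^*T))$. This is at least $\log\det(I+sT^*T)$, again by concavity, because $\operatorname{Re}(T^*T)$ is the mean of $T^*T$ and its transpose. Each probability in (16) is thus at most $e^{-\Psi/2}$.

Combining (15), (16) and Markov's inequality, we get for $t\ge0$
$$\mathbb P(Y\ge t)\le p^{3/2}r^2/R+c_3r^3R^6e^{-2t}.$$
The choice $R=e^{t/4}$ gives $\mathbb P(Y\ge t)\le c_4(p+r)^4e^{-t/4}$. Integrating this tail proves the lemma. $\square$

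Finally, we recall the matrix Szegő theorem [18]. If $\Xi\succeq0$ and both $\Xi$ and $\log\det\Xi$ are integrable on the unit circle, then
$$\inf_U\ \log\det\oint U^*\Xi U=\oint\log\det\Xi,\tag{17}$$
where $U$ ranges over matrix polynomials in $z^{-1}$ with constant term $I$. Real polynomials suffice when $\Xi$ has real Fourier coefficients.

*Proof of Lemma 2.* If $(F,E_F)$ is not stabilizable, the probability is zero. Otherwise choose $K_F$ so that $F'=F+E_FK_F$ is Schur, and put
$$V(z)=I+K_F(zI-F')^{-1}E_F.$$
Then
$$(zI-F)^{-1}E_FV=(zI-F')^{-1}E_F,\qquad\det V=\frac{\det(zI-F)}{\det(zI-F')}.$$
By Jensen's formula,
$$\oint\log|\det V|=\oint\log|\det(zI-F)|=h:=\sum_i\log\max\{1,|\lambda_i(F)|\}\ge0.$$

Let $\Xi=V^*(I+\mu T^*T)V$. For a real $U$ as in (17) and $a\in\mathbb R^r$, drive the closed loop from rest with $\hat d=VUa$. This produces a square-summable trajectory of (1) with $w_0=0$ and $d_0=a$. Hypothesis (4) gives $\oint U^*\Xi U\succeq\Lambda$, and (17) yields
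$$\oint\log\det(I+\mu T^*T)+2h\ \ge\ \log\det\Lambda.\tag{18}$$

Outside the finitely many poles of $T$, let $Y(z)$ be the variable of Lemma 4 for the matrix $T(z)$ and $s=\mu(z)$. If the controller stabilizes $\bar Z+EGC$, then (2) and Jensen's formula give $\oint\log|\det(I-GT)|=-h$. On this event, (18) implies
$$\oint Y\ \ge\ \tfrac14\Big(\log\det\Lambda-2h-r\oint\mu\Big)+h\ \ge\ \tfrac14\Big(\log\det\Lambda-r\oint\mu\Big).$$
On the other hand, convexity and Lemma 4 give
$$\mathbb E\exp\Big(\tfrac18\oint Y\Big)\le\oint\mathbb Ee^{Y/8}\le c_0(p+r)^4.$$
Markov's inequality completes the proof. $\square$
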